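# The Signal Threshold for Supervised Subspace Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixture of principal fitted components (mixPFC) model, a response variable can distinguish clusters whose subspaces overlap or coincide. Existing theory covers two clusters. We determine how much signal $K$ clusters need when no angle condition is imposed. For balanced clusters, a response with a regular density on an interval, and $q\ge2$ smooth nondegenerate fitting functions, the worst-case threshold for clustering is $K^{1-1/q}$, up to a factor $K^{\varepsilon}$, in every dimension. Above this threshold, a polynomial-time algorithm achieves vanishing clustering error without an initial value, knowing only an upper bound on the noise covariance. With identity covariance, a minimum distance estimator also recovers most clusters at the rate available with known labels, up to a logarithm. Finally, in dimension at least two, estimating the clusters can require super-polynomially many samples at signal strength $K^{1/4-\varepsilon}$. The main tool is a new dimension-free theorem on near-collisions of separated curves.

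## 1. Introduction

High-dimensional data often come from several latent subpopulations, each with its own low-dimensional structure. Subspace clustering recovers this structure without a response, and its guarantees typically ask that the subspaces be far apart in angle (Soltanolkotabi & Candès, 2012). Sufficient dimension reduction uses a response, but usually assumes a single population (Li, 1991; Cook & Forzani, 2008).

Yan, Zhang & Mai (2025) combined the two in the mixPFC model. Their central observation is that the response makes the angle condition unnecessary. They proved a convergence rate for a penalized EM algorithm with two clusters, known isotropic covariance and a good initial value, and left the multi-cluster theory open. The basic question for such a theory comes before any algorithm: *with no angle condition, how many clusters can one response separate?*

For Gaussian location mixtures, the corresponding separation is $\sqrt{\log K}$ (Regev & Vijayaraghavan, 2017), and efficient algorithms come close to it (Hopkins & Li, 2018; Kothari & Steinhardt, 2017; Liu & Li, 2022). For mixtures of linear regressions with Gaussian covariates, Kwon & Caramanis (2020) proved local convergence of EM at a signal-to-noise ratio of order $K$, up to logarithms. Algorithms for many regression components are given by Diakonikolas & Kane (2020) and in the preprint arXiv:2612.50967. These regression results concern a scalar outcome. In mixPFC the outcome is a vector, and the design lies on a single curve.

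**Contributions.** Let $\Omega$ be the smallest signal strength between two clusters and $q\ge2$ the number of fitting functions. Our results assume balanced clusters and the smoothness condition (C1) below.

- **Sharp Threshold:** If $\Omega\ge K^{1-1/q+\varepsilon}$, the clustering error tends to zero as $\Omega$ grows, for every arrangement of the subspaces and in every dimension. If $\Omega=o(K^{1-1/q})$, there are models in which every rule is almost always wrong, even with known parameters.

- **Efficient Clustering:** A polynomial-time algorithm succeeds above the threshold. It needs no initial value, and only upper bounds on $K$, the coefficients and the covariance. For sparse coefficients and identity covariance, its sample size is logarithmic in the dimension.

- **Estimation:** Above the threshold, with identity covariance, all $K$ coefficient matrices can be estimated from polynomially many samples. At $\Omega=K^{1/4-\varepsilon}$ this can require $\exp(K^{c})$ samples once the dimension is at least two. So the $\sqrt{\log K}$ theory fails for estimation as well.

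## 2. Mixture of Principal Fitted Components with Many Clusters

We observe independent copies of $(X,Y)\in\mathbb R^p\times[0,1]$ from
$$X=\Gamma_Wf(Y)+Z,\qquad \Pr(W=w)=\pi_w,\qquad Z\sim N(0,\Delta).\tag{1}$$
Here $W\in\{1,\dots,K\}$ is latent, and $W,Y,Z$ are independent. The fitting function $f:[0,1]\to\mathbb R^q$ is known, and $\Gamma_w\in\mathbb R^{p\times q}$. The subspace of cluster $w$ is $\mathcal S_w=\operatorname{span}(\Delta^{-1}\Gamma_w)$. Cluster intercepts are obtained by making the constant one of the $q$ fitting functions.

We normalize so that $\mathrm E[f(Y)f(Y)^T]=I_q$ and $\Delta\preceq I_p$. If $\Delta$ is known, one should whiten first. The signal strength is
$$\Omega=\min_{w\ne w'}\|\Gamma_w-\Gamma_{w'}\|_F .$$
For $K=2$ and $\Delta=I_p$, this is the population version of the signal strength of Yan et al. (2025).

Each cluster is a noisy curve $y\mapsto\Gamma_wf(y)$. The *nearest-curve rule* assigns $(X,Y)$ to the $w$ that minimizes $|X-\Gamma_wf(Y)|$. Its accuracy depends on the gap
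$$D_w(y)=\min_{w'\ne w}|(\Gamma_w-\Gamma_{w'})f(y)|.$$
Given $W=w$ and $Y=y$, the rule errs with probability at most
$$K\exp\{-D_w(y)^2/8\}.\tag{2}$$

If all principal angles between the column spaces are at least $\vartheta$, then $D_w(y)\ge|\Gamma_wf(y)|\sin\vartheta$. By Lemma E.1, $\Omega\sin\vartheta\gg\sqrt{\log K}$ then suffices.

Without an angle condition, curves can cross or be tangent. Two polynomials of degree $q-1$ at distance $\Omega$ can stay within unit distance on an interval of length about $\Omega^{-1/(q-1)}$. A union bound over pairs therefore asks for $\Omega\gg K^{q-1}$. To reach $K^{1-1/q}$, we must show that tangencies cannot affect most of the curves at once.

## 3. Slice-and-Test Algorithm

Within a thin slice of the response, (1) is nearly a location mixture, and its centers can be located approximately. Interpolating centers from $q$ slices gives a list of candidate curves. This list approximates every true curve, but most of its members are spurious.

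It is not enough to check that a candidate stays near the data, since a spurious curve may pass from one true curve to the next. We therefore also require an empty annulus around the candidate. A true curve that touches a spurious one must later leave it, and it spends much longer in the annulus than in contact.

---

**Algorithm 1** Slice-and-test for mixPFC

**Input:** Data, $f$, $\varepsilon$, and bounds $L\ge K$ and $R\ge\max_w\|\Gamma_w\|_F$.

Set $\rho=L^{\varepsilon/10}$. Cut $[0,1]$ into $H=\lceil C_0R\rceil$ equal slices with midpoints $y_h$, where $C_0$ is a large constant.

1. **Local centers.** For each slice, compute a list $\mathcal L_h$ within Hausdorff distance $\rho$ of $\{\Gamma_wf(y_h):w\le K\}$, as in Lemma C.1.
2. **Candidates.** Fix slices $h_1,\dots,h_q$ for which $F=[f(y_{h_1}),\dots,f(y_{h_q})]$ has a bounded inverse. Form $A=[x_1,\dots,x_q]F^{-1}$ for all choices of $x_j\in\mathcal L_{h_j}$.
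3. **Test.** Call slice $h$ *clean* for $A$ if $\mathcal L_h$ has a point within $\rho^2$ of $Af(y_h)$ and no point at a distance in $(\rho^2,\rho^3]$. Accept $A$ if at least half of the slices are clean.
4. **Merge.** Keep a maximal set of accepted candidates whose pairwise Frobenius distances exceed $2\rho^3$.

**Output:** The kept matrices and their nearest-curve rule.

---

## 4. Theory

### 4.1. Preliminary

Put $\gamma=1-1/q$. We write $|x|$ for the Euclidean norm, $|E|$ for Lebesgue measure, $\#\mathcal A$ for cardinality, and $a\wedge b=\min\{a,b\}$. For a curve $g$ and an interval $I$, let $\|g\|_I=\sup_{y\in I}|g(y)|$ and $\|g\|=\|g\|_{[0,1]}$.

The positive constants $C,c,\delta,L_0$ may change from line to line. They depend only on $f$, $\varepsilon$ and the constants in (C1) and (C2). In particular, they never depend on $p$ or $K$.

We use two substantial results from the literature. The first is a Kakeya-type estimate for plane curves.

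**Fact 1** (Zahl, 2023, Theorem 1.11, specialized to polynomials). *Fix $k\ge1$ and $\zeta>0$, and let $h>0$ be sufficiently small. Let $\mathcal G$ be a set of real polynomials of degree at most $k$ with $\|g\|\le1$. Suppose that each ball of radius $r\ge h$ in $C^k[0,1]$ contains at most $r/h$ elements of $\mathcal G$. Then*
$$\int_0^1\!\!\int_{\mathbb R}\Big(\sum_{g\in\mathcal G}\mathbf 1\{|z-g(y)|\le h\}\Big)^{1+1/k}dz\,dy\le h^{1-\zeta}\,\#\mathcal G .$$

The second is list-decodable mean estimation. It is needed only for Step 1 of Algorithm 1.

**Fact 2** (Kothari & Steinhardt, 2017; Diakonikolas et al., 2024, Theorem 5.3). *For each fixed $\eta>0$ there is an algorithm, with sample size and running time polynomial in $p$ and $1/\alpha$, that returns $O(1/\alpha)$ points of $\mathbb R^p$ with the following property. If the sampled distribution has an $O(1)$-sub-Gaussian component of weight at least $\alpha$, then with probability at least $1/2$ one of the points is within $C_\eta\alpha^{-\eta}$ of that component's mean.*

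### 4.2. Main Results

We work with the following conditions.

(C1) The density of $Y$ lies between $c_Y$ and $1/c_Y$ on $[0,1]$. We have $q\ge2$ and $f\in C^\infty[0,1]$. For some $\nu$, the vectors $f(y),f'(y),\dots,f^{(\nu)}(y)$ span $\mathbb R^q$ at every $y$.

(C2) $c_\pi/K\le\pi_w\le1/(c_\pi K)$ for all $w$, where $0<c_\pi\le1/2$.

(C3) $\|\Gamma_w\|_F\le R$ for all $w$.

(C4) $\Delta=I_p$, and each $\Gamma_w$ has at most $s$ nonzero rows.

The spanning requirement in (C1) holds for all linearly independent analytic functions, including polynomial and Fourier bases. Condition (C2) says that the clusters have comparable sizes. Conditions (C3) and (C4) correspond to the boundedness, known covariance and sparsity assumptions of Yan et al. (2025). None of the conditions restricts the angles between the subspaces.

**Theorem 4.1** (Threshold). *Assume (C1).*

*(a) For every $\varepsilon\in(0,1]$ there are $C,\delta>0$ with the following property. In any dimension, if (C2) holds and $\Omega\ge K^{\gamma+\varepsilon}$, the nearest-curve rule errs with probability at most $C\Omega^{-\delta}$.*

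*(b) For all $K\ge2$, $p\ge1$ and $\Omega\ge1$, there is a model with signal strength $\Omega$, equal weights and $\Delta=I_p$ in which every rule is correct with probability at most $C\Omega K^{-\gamma}$. In this model all the $\mathcal S_w$ are the same line.*

Thus dropping the angle condition raises the required signal from at most about $\sqrt{\log K}$ to $K^{1-1/q+o(1)}$. Equivalently, one response separates $\Omega^{q/(q-1)+o(1)}$ clusters in the worst case. Part (a) follows from a deterministic statement.

**Theorem 4.2** (Near-collisions). *Assume (C1) and let $\varepsilon\in(0,1]$. Let $\mathcal A\subset\mathbb R^{p\times q}$ consist of at most $L$ matrices at pairwise Frobenius distance at least $\Omega$. Then*
$$\sum_{A\in\mathcal A}\Big|\Big\{y:\min_{B\in\mathcal A\setminus\{A\}}|(A-B)f(y)|<\Omega L^{-\gamma-\varepsilon}\Big\}\Big|\le CL^{-\delta}\,\#\mathcal A .$$

When $p=1$ and $\mathcal A$ is a box of integer vectors, Theorem 4.2 and the Borel–Cantelli lemma recover Sprindžuk's (1969) solution of Mahler's conjecture; see also Kleinbock & Margulis (1998). Theorem 4.2 requires no lattice structure.

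Its closest predecessors are the restricted projection theorems of Gan, Guo & Wang (2024) and Zahl (2023). Those concern $p=1$ and bound multiplicities up to a small power. Two further steps are needed here. First, the multiplicity must be reduced to exactly one. Second, in high dimensions a separated set need not satisfy the non-concentration condition of Fact 1, because all its points can be at distance $\Omega$ from each other. We restore that condition locally, by induction over intervals of the response.

The next theorem attains the threshold from data.

**Theorem 4.3** (Efficient clustering). *Assume (C1)–(C3), with $\Delta\preceq I_p$ unknown. Let $\varepsilon\in(0,1]$, $L\ge\max\{K,L_0\}$ and $\Omega\ge L^{\gamma+\varepsilon}$. With sample size and running time $(pLR)^C$, Algorithm 1 has the following properties with probability at least $1-1/L$.*

*(a) Its output is $\{\widehat\Gamma_w:w\in\mathcal W\}$, where $\mathcal W$ contains all but $CL^{-\delta}K$ clusters and $\|\widehat\Gamma_w-\Gamma_w\|_F\le L^{\varepsilon/3}$.*

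*(b) Its rule misclassifies a new observation with probability at most $CL^{-\delta}$.*

*Under (C4), after a screening step, $(sLR)^C\log(2p)$ samples suffice.*

For finer estimates we give up computational efficiency. Let $r_n=\sqrt{Ks\log(npR)/n}$.

**Theorem 4.4** (Estimation). *Let $\varepsilon\in(0,1]$ and $L\ge\max\{K,L_0\}$. Let $\Theta$ be the class of $K$-cluster models that satisfy (C1)–(C4) and $\Omega\ge L^{\gamma+\varepsilon}$, for a given law of $Y$. There is an estimator such that, for every model in $\Theta$, the following hold with probability at least $1-1/n$ after relabeling.*

*(a) $\max_w\big(1\wedge\|\widehat\Gamma_w-\Gamma_w\|_F\big)\le L^Cr_n$.*

*(b) For some set $\mathcal W$ containing all but $CL^{-\delta}K$ clusters,*
$$\frac1K\sum_{w\in\mathcal W}\big(1\wedge\|\widehat\Gamma_w-\Gamma_w\|_F\big)\le Cr_n .$$

*(c) The estimated nearest-curve rule errs with probability at most $C(L^{-\delta}+r_n)$.*

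Up to a logarithm, $r_n$ is the rate for one sparse cluster from $n/K$ labeled observations. Bounds for $\mathcal S_w$ follow from Wedin's theorem, on dividing the error in $\Gamma_w$ by its smallest nonzero singular value.

Estimation could be easier than clustering. It nevertheless requires polynomial signal strength.

**Theorem 4.5** (Lower bound for estimation). *Assume (C1), $p\ge2$ and $0<\varepsilon<1/4$. For infinitely many $K$ there are $\Omega\ge K^{1/4-\varepsilon}$ and two $K$-cluster models, each satisfying (C2) with $\Delta=I_p$ and signal strength at least $\Omega$, such that:*

*(a) more than $80\%$ of the coefficient matrices of each model are at distance at least $\Omega$ from all those of the other;*

*(b) the two laws of $(X,Y)$ are within total variation distance $\exp(-K^{\varepsilon/5})$.*

Hence, with $n\le\exp(K^{\varepsilon/5})/3$, no list of $K$ estimates can locate three quarters of the clusters to error less than $\Omega/2$ with probability above $2/3$ under both models.

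## 5. Discussion

A response can replace the angle condition of subspace clustering for any number of balanced clusters, and Theorem 4.1 gives the exponent of the cost. The worst case already occurs when all clusters share one line. Extra dimensions and tangencies cost at most a factor $K^{\varepsilon}$.

Several questions remain. We have not determined the exponent for estimation from polynomially many samples; for $p\ge2$ it lies between $1/4$ and $1-1/q$. The exponent $\delta$ is small and the polynomial in Theorem 4.3 has large degree, so Algorithm 1 is not intended as a practical method. We also do not know whether penalized EM attains the threshold.

---

# Appendix

Section A proves Theorem 4.2, and Section B deduces Theorem 4.1. Section C analyzes Algorithm 1. Section D proves the two results on estimation, and Section E contains ancillary lemmas.

We assume throughout that $L$ is large. This is harmless in Section A, where the conclusions are trivial for bounded $L$. In the statements about polynomials of degree $k$, constants depend only on $k$, $q$ and the exponent parameter.

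## A. Proof of Theorem 4.2

For curves $g,g'$, write $d_I(g,g')=\|g-g'\|_I$ and $d_y(g,g')=|g(y)-g'(y)|$. A finite family $\mathcal G$ is *$\rho$-spread* for a pseudometric $d$ if
$$\#\{g'\in\mathcal G\setminus\{g\}:d(g,g')\le r\}\le r/\rho\qquad\text{for all }g\in\mathcal G,\ r>0.\tag{3}$$
Equivalently, the $j$-th nearest neighbor of each element is at distance at least $j\rho$. Subfamilies inherit this property.

### A.1. Evaluation preserves spread

**Lemma A.1.** *Let $\eta\in(0,1]$. Let $\mathcal G$ be a family of real polynomials of degree at most $k$ that is $\rho$-spread for $d_{[0,1]}$ and has diameter at most $L^4\rho$. There are subfamilies $\mathcal G(y)$, each $L^{-\eta}\rho$-spread for $d_y$, such that*
$$\int_0^1\#(\mathcal G\setminus\mathcal G(y))\,dy\le CL^{-\delta}\#\mathcal G .$$

*Proof.* Subtract one element and rescale, so that $\rho=L^{-4}$ and all $\|g\|\le1$. Put $h=\rho/4$. A $C^k$-ball of radius $r\ge h$ contains at most $1+\lfloor2r/\rho\rfloor\le r/h$ elements. Let $\Phi(y,z)=\sum_g\mathbf 1\{|z-g(y)|\le h\}$ and $\zeta=\eta/(8k^2)$. Fact 1, with exponent $\zeta/5$, gives
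$$\iint\Phi^{1+1/k}\le L^{\zeta}h\,\#\mathcal G .$$

We first treat radii $r\ge\rho$. Define
$$\Lambda_g(y)=\sup_{r\ge\rho}\frac\rho r\,\#\{g'\in\mathcal G:d_y(g,g')\le r\}.$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator in $z$. If $|z-g(y)|\le h$, averaging $\Phi(y,\cdot)$ over $[z-2r,z+2r]$ shows that $\Lambda_g(y)\le8\mathcal M\Phi(y,z)$. By Hölder's inequality and the maximal theorem,
$$2h\sum_g\int_0^1\Lambda_g^{1/k}\,dy\le\iint\Phi\,(8\mathcal M\Phi)^{1/k}\le CL^{\zeta}h\,\#\mathcal G .$$
Put $N=L^{\eta/(4k)}$ and $B_g=\{y:\Lambda_g(y)>N\}$. Markov's inequality gives $\sum_g|B_g|\le CL^{-\zeta}\#\mathcal G$.

Next we exclude very close neighbors. Put $t=L^{-\eta/2}$ and
$$E_g=\{y:d_y(g,g')\le t\rho\text{ for some }g'\ne g\}.$$
For each $g'\ne g$, consider the components $J$ of $\{y:d_y(g,g')\le\rho\}$. Since $\|g-g'\|\ge\rho$, each has $\|g-g'\|_J=\rho$. By Remez's inequality (9), the part of $J$ where $d_y(g,g')\le t\rho$ has measure at most $4t^{1/k}|J|$.

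By Lemma E.2, the intervals with $|J\cap B_g|\ge|J|/2$ have a union of measure at most $4|B_g|$. The other intervals have total length at most $2N$, because a point outside $B_g$ lies in at most $N$ intervals. Therefore
$$|E_g|\le4|B_g|+8t^{1/k}N=4|B_g|+8L^{-\eta/(4k)} .$$

Let $\mathcal G(y)=\{g:y\notin B_g\cup E_g\}$. An element of $\mathcal G(y)$ has no neighbor within $t\rho$. For $r>t\rho$, it has at most $N\max\{1,r/\rho\}\le L^{\eta}r/\rho$ neighbors within $r$. ∎

**Lemma A.2.** *Let $\eta\in(0,1]$. Let $\mathcal G$ be a family of at most $L$ polynomial curves in $\mathbb R^p$ of degree at most $k$. Suppose it is $\rho$-spread for $d_I$ and has $d_I$-diameter at most $L^2\rho$. There are subfamilies $\mathcal G(y)$, each $L^{-\eta}\rho$-spread for $d_y$, such that*
$$\int_I\#(\mathcal G\setminus\mathcal G(y))\,dy\le CL^{-\delta}|I|\,\#\mathcal G .$$

*Proof.* Rescale $I$ to $[0,1]$ and let $u\sim N(0,I_p)$. Each difference $g-g'$ takes values in a subspace of dimension at most $k+1$. By a union bound over pairs, with probability at least $3/4$,
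$$|u^T(g-g')(y)|\le C\sqrt{\log L}\;d_y(g,g')\qquad\text{for all }g,g',y.\tag{4}$$

Evaluating at a maximizer of $|g-g'|$ gives $\Pr\{\|u^T(g-g')\|\le r\}\le r/\|g-g'\|$. By (3), $\sum_{g'\ne g}\|g-g'\|^{-1}\le(1+\log L)/\rho$. So the expected number of projected neighbors of $g$ within $r$ is at most $r(1+\log L)/\rho$.

Put $\rho'=L^{-\eta/3}\rho$. Suppose that the projected family violates (3) at $g$ with parameter $\rho'$. Then, for some power of two $j\le L$, there are at least $j$ projected neighbors within $2j\rho'$. By Markov's inequality, this has probability at most $CL^{-\eta/3}\log^2L$.

We can therefore fix $u$ so that (4) holds and at most $L^{-\eta/4}\#\mathcal G$ elements are violators. Delete these elements. The remaining projections are $\rho'$-spread with diameter at most $L^4\rho'$. Apply Lemma A.1 to them with exponent $\eta/3$. By (4), the corresponding original curves are $L^{-2\eta/3}\rho/(C\sqrt{\log L})$-spread for $d_y$, which is enough. ∎

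### A.2. Multiplicity at a coarse scale

In this subsection and the next, $\mathcal G$ is a family of at most $L$ curves in $\mathbb R^p$ with pairwise distances $\|g-g'\|\ge1$. Their coordinates lie in one $q$-dimensional space of polynomials of degree at most $k$.

Fix $\tau\in(0,1)$ and put $M=L^{\gamma+\tau}$. Call $g$ *heavy at $y$* if more than $M$ elements of $\mathcal G$ lie within $d_y$-distance $L^{-\tau}$ of it. The exponent $\gamma$ comes from the following count, which is of Loomis–Whitney type.

**Lemma A.3.** *With $U_g=\{y:g\text{ is heavy at }y\}$, we have $\sum_g|U_g|\le CL^{-\delta}\#\mathcal G$.*

*Proof.* Write $g=A_gv$, where $v=(v_1,\dots,v_q)^T$ is orthonormal in $L^2[0,1]$. Then $|v(y)|\le k+1$, so $\|A_g-A_{g'}\|_F\ge1/(k+1)$ for $g\ne g'$.

At each $y$, choose a maximal set of heavy curves with pairwise $d_y$-distances above $2L^{-\tau}$. Their $L^{-\tau}$-balls are disjoint, so there are at most $\#\mathcal G/M$ of them. The heavy curves thus split into at most $\#\mathcal G/M$ classes of $d_y$-diameter at most $4L^{-\tau}$.

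Let $y_1,\dots,y_q$ be independent and uniform, and put $V=[v(y_1),\dots,v(y_q)]$. Every unit vector $a$ has $\|a^Tv\|\ge1$. Taking $a$ orthogonal to the first $j-1$ columns and using (9), column $j$ is within $t$ of their span with probability at most $4t^{1/k}$. Choose $t=L^{-\tau/(2q)}$. Except with probability $4qt^{1/k}$, we then have $|\det V|\ge L^{-\tau/2}$, and hence $\sigma_{\min}(V)\ge cL^{-\tau/2}$.

On this event, two curves in the same class at every $y_j$ satisfy $\|A_g-A_{g'}\|_F\le CL^{-\tau/2}$, so they are equal. Hence at most $(\#\mathcal G/M)^q$ curves are heavy at all $q$ points. Taking expectations,
$$\frac1{\#\mathcal G}\sum_g|U_g|^q\le\frac{L^{q-1}}{M^q}+4qt^{1/k}=L^{-q\tau}+4qL^{-\tau/(2qk)} .$$
Jensen's inequality completes the proof. ∎

### A.3. Induction over intervals

**Proposition A.4.** *For $\varepsilon\in(0,1]$,*
$$\sum_{g\in\mathcal G}\Big|\Big\{y:\min_{g'\ne g}d_y(g,g')<L^{-\gamma-\varepsilon}\Big\}\Big|\le CL^{-\delta}\#\mathcal G .$$

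*Proof.* Set
$$\tau=\frac{\varepsilon}{k+6},\quad T=\lceil L^\tau\rceil,\quad j_*=\lceil3/\tau\rceil,\quad\eta=\frac{\tau}{j_*},\quad\lambda=L^{-(k+3)\tau},\quad\rho_j=\frac{L^{-j\eta}\lambda}{M}.$$
Note that $\rho_{j_*}=L^{\tau}L^{-\gamma-\varepsilon}\ge L^{-2}$.

The intervals of *level $j$* are the $T^j$ equal subintervals of $[0,1]$. For $j\le j_*$ and each interval $I$ of level $j$, we construct $\mathcal G_I\subset\mathcal G$ such that
$$\#\{g'\in\mathcal G_I\setminus\{g\}:d_I(g,g')\le r\}\le r/\rho_j\qquad\text{for }g\in\mathcal G_I,\ 0<r\le\lambda .\tag{5}$$
We also show that $m_j=\sum_{I\text{ of level }j}|I|\,\#\mathcal G_I$ decreases by at most $CL^{-\delta}\#\mathcal G$ per level. At level zero take all of $\mathcal G$; then (5) holds because $\lambda<1$. Given $\mathcal G_I$ at level $j$, we proceed in three steps.

*Step 1: form cells.* We use the ball-growing argument of Awerbuch (1985). Put $\lambda'=(4T)^k\lambda$. Pick a remaining curve, and let $\mathcal B_i$ be the set of remaining curves within $d_I$-distance $i\lambda'$ of it. Some $i\le2L^\tau\log L$ satisfies $\#\mathcal B_{i+1}\le(1+L^{-\tau})\#\mathcal B_i$. Declare $\mathcal B_i$ a cell, discard $\mathcal B_{i+1}\setminus\mathcal B_i$, and repeat on the curves outside $\mathcal B_{i+1}$.

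This discards at most $L^{-\tau}\#\mathcal G$ curves. Distinct cells are more than $\lambda'$ apart, and each cell has diameter at most $4\lambda'L^\tau\log L\le L^{-\tau}$.

*Step 2: discard large cells.* Discard every cell with more than $M$ elements. Its curves are heavy at every $y\in I$. By Lemma A.3, this lowers $m_j$ by at most $CL^{-\delta}\#\mathcal G$ in total. Each remaining cell is $\rho_j$-spread for $d_I$. Indeed, (5) covers $r\le\lambda$, and $M\le r/\rho_j$ for $r>\lambda$.

*Step 3: pass to subintervals.* Apply Lemma A.2 to each remaining cell $\mathcal C$. In each child $I'$ of $I$, choose a point $y'$ at which $\sum_{\mathcal C}\#(\mathcal C\setminus\mathcal C(y'))$ is at most its average over $I'$. Put $\mathcal G_{I'}=\bigcup_{\mathcal C}\mathcal C(y')$. The total loss is again at most $CL^{-\delta}\#\mathcal G$.

Since $d_{I'}\ge d_{y'}$, each $\mathcal C(y')$ is $\rho_{j+1}$-spread for $d_{I'}$. By (9), $d_I\le(4T)^kd_{I'}$, so distinct cells are more than $\lambda$ apart for $d_{I'}$. This proves (5) at level $j+1$.

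The number of levels does not depend on $L$, so $m_{j_*}\ge(1-CL^{-\delta})\#\mathcal G$. At the last level $|I|\le L^{-3}$, and distinct elements of $\mathcal G_I$ have $d_I\ge\rho_{j_*}$.

It remains to pass from $d_I$ to $d_y$. For each pair, $P=|g-g'|^2$ is a nonzero polynomial of degree at most $2k$. Remove all $y$ within $2kL^{-3}$ of a complex root of some such $P$. This removes measure at most $8k^2/L$. For any other $y\in I$, factoring $P$ gives
$$\sup_IP\le\big(1+\tfrac1{2k}\big)^{2k}P(y)\le4P(y).$$
So distinct elements of $\mathcal G_I$ have $d_y\ge\rho_{j_*}/2$.

Each discarded curve is then at $d_y$-distance less than $\rho_{j_*}/4$ from at most one element of $\mathcal G_I$. Therefore at most $2\#(\mathcal G\setminus\mathcal G_I)$ curves of $\mathcal G$ have a neighbor closer than $\rho_{j_*}/4$. Since $\rho_{j_*}/4\ge L^{-\gamma-\varepsilon}$, integrating over $y$ proves the claim. ∎

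### A.4. Proof of the theorem

Rescale so that $\Omega=1$. Put $\tau=\varepsilon/(3\nu)$, and choose $k\ge\nu$ with $k\tau\ge3\nu+3$. Cut $[0,1]$ into intervals $I$ of length $\ell=1/\lceil L^\tau\rceil$. Let $f_I$ be the Taylor polynomial of $f$ of degree $k$ at the midpoint of $I$.

Every matrix $A$ has $\|Af\|\ge\|A\|_F$, because $\mathrm E|Af(Y)|^2=\|A\|_F^2$. Lemma E.1 on $[0,1]$ then gives $\|Af\|_I\ge c\ell^\nu\|A\|_F$. Also $\|A(f-f_I)\|_I\le C\ell^{k+1}\|A\|_F$. Consequently
$$\|Af_I\|_I\ge cL^{-\varepsilon/3}\|A\|_F .$$

On each $I$, rescale and apply Proposition A.4 to $\{Af_I:A\in\mathcal A\}$ with exponent $\varepsilon/3$. Outside a set of pairs $(A,y)$ of total measure at most $CL^{-\delta}\#\mathcal A$,
$$|(A-B)f_I(y)|\ge cL^{-\gamma-2\varepsilon/3}\qquad\text{for all }B\ne A .$$

If $\|A-B\|_F\le L^{3\nu}$, replacing $f_I$ by $f$ changes the left side by at most $CL^{-3}$, so it stays above $L^{-\gamma-\varepsilon}$. If $\|A-B\|_F>L^{3\nu}$, Lemma E.1 shows that $|(A-B)f(y)|>1$ outside a set of measure $CL^{-3}$. The union of these last sets has measure at most $C/L$. ∎

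## B. Proof of Theorem 4.1

(a) Put $L=\Omega^{1/(\gamma+\varepsilon)}\ge K$. Theorem 4.2 with exponent $\varepsilon/2$, together with (C1) and (C2), gives $\Pr\{D_W(Y)<L^{\varepsilon/2}\}\le CL^{-\delta}$. By (2), the error is at most $CL^{-\delta}+L\exp(-L^{\varepsilon}/8)$.

(b) Let $m=\lceil K^{1/q}\rceil$. Choose distinct $a_1,\dots,a_K\in\{1,\dots,m\}^q$, two of them adjacent. Put $\Gamma_w=\Omega e_1a_w^T$, where $e_1$ is the first coordinate vector. Only the first coordinate of $X$ depends on $W$, and its conditional means lie in $[-C\Omega m,C\Omega m]$.

Let $\phi$ be the standard normal density. Given $Y=y$, the Bayes rule is correct with probability
$$\frac1K\int_{\mathbb R}\max_w\phi\big(x-\Omega a_w^Tf(y)\big)\,dx\le\frac{1+C\Omega m}K\le C\Omega K^{-\gamma}.\qquad∎$$

## C. Proof of Theorem 4.3

We have $R\ge\Omega/2\ge\rho$. For large $C_0$, any curve $Af$ with $\|A\|_F\le CR$ moves by at most $1$ within a slice. This covers the true curves and, once Step 1 succeeds, all candidates. The matrix $F$ in Step 2 exists: take the midpoints nearest to $q$ fixed points at which the values of $f$ are linearly independent.

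### C.1. Local centers

**Lemma C.1.** *Using $(pLR)^C$ samples and time, Step 1 can be carried out with lists of size at most $CL\log L$ and failure probability at most $1/(2L)$.*

*Proof.* Fix a slice, and put $\mu_w=\Gamma_wf(y_h)$ and $r=\rho/15$. In this slice, cluster $w$ is $O(1)$-sub-Gaussian, has weight at least $c_\pi/L$, and has mean within $1$ of $\mu_w$. Run Fact 2 with $\eta=\varepsilon/20$ on $C\log L$ independent batches and pool the outputs. With probability at least $0.95$, the pooled list $\mathcal L$ has a point within $r$ of every $\mu_w$.

We prune this list by pairwise comparisons, following Diakonikolas et al. (2018). Say that an observation $X$ *supports* $x\in\mathcal L$ if
$$|\langle X-x,x'-x\rangle|\le2r|x'-x|\qquad\text{for all }x'\in\mathcal L .$$

If $|x-\mu_w|\le r$, an observation from cluster $w$ supports $x$ except with probability $2\#\mathcal L\,e^{-(r-1)^2/2}$. So $x$ is supported with probability at least $0.9c_\pi/L$.

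Suppose instead that $x$ is farther than $5r$ from every center. For an observation from cluster $w$, take $x'\in\mathcal L$ within $r$ of $\mu_w$, and put $u=(x'-x)/|x'-x|$. Then $\langle X-x,u\rangle>3r-1+\langle Z,u\rangle$. So $x$ is supported with probability at most $e^{-(r-1)^2/2}\le0.1c_\pi/L$.

Take $CL\log L$ fresh observations, and keep the points supported by a fraction of at least $c_\pi/(2L)$. By Chernoff's bound, the whole procedure gives Hausdorff distance at most $\rho/3$ with probability at least $0.9$.

Finally, repeat the procedure $C\log(HL)$ times. Return an output that is within Hausdorff distance $2\rho/3$ of more than half of the outputs. It has error at most $\rho$ except with probability $1/(4HL)$. By (C1), a total of $(pLR)^C$ observations fills every slice sufficiently, except with probability $1/(4L)$. ∎

### C.2. Rejection of spurious curves

**Lemma C.2.** *If Step 1 succeeds, every accepted $A$ has $\|(A-\Gamma_w)f\|\le\rho^3$ for some $w$.*

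*Proof.* Suppose not, and write $g_w=(A-\Gamma_w)f$. Let $E$ be the union of the closed slices that are clean for $A$, so that $|E|\ge1/2$. For $y\in E$, the Hausdorff bound implies two things. Some $w$ has $|g_w(y)|\le2\rho^2$, and no $w$ has $2\rho^2<|g_w(y)|<\rho^3/2$.

For each $y\in E$, take $w$ with $|g_w(y)|\le2\rho^2$. Let $J$ be the component of $\{|g_w|<\rho^3/2\}$ that contains $y$. Since $\|g_w\|>\rho^3$, we have $\|g_w\|_J=\rho^3/2$. Moreover $|g_w|\le2\rho^2$ on $E\cap J$. By Lemma E.1,
$$|E\cap J|\le C\rho^{-1/\nu}|J| .$$
These relatively open intervals cover the compact set $E$. Lemma E.2 gives $|E|\le2C\rho^{-1/\nu}<1/2$, a contradiction. ∎

### C.3. Proof of the theorem

Theorem 4.2 with exponent $\varepsilon/2$ gives
$$\sum_w|\{y:D_w(y)<\rho^4\}|\le CL^{-\delta}K .\tag{6}$$
Hence all but $CL^{-\delta}K$ clusters have $D_w\ge\rho^4$ on at least half of $[0,1]$.

For such a cluster, Step 2 produces a candidate with $\|(A-\Gamma_w)f\|\le C\rho$. Consider a slice that meets $\{D_w\ge\rho^4\}$. There, some list point is within $C\rho\le\rho^2$ of $Af(y_h)$. Every list point is either that close or farther than $\rho^4-C\rho>\rho^3$. So the slice is clean, and $A$ is accepted.

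By Lemma C.2 and $\Omega>4\rho^3$, Step 4 keeps exactly one matrix for each cluster that has an accepted candidate, and no other matrix. Each kept matrix satisfies $\|\widehat\Gamma_w-\Gamma_w\|_F\le\|(\widehat\Gamma_w-\Gamma_w)f\|\le\rho^3$. This proves (a).

Suppose that $W\in\mathcal W$ and $D_W(Y)\ge\rho^4$. A classification error then requires $\langle Z,u\rangle\ge\rho^4/2-2\rho^3$ for one of at most $K$ unit vectors $u$ that do not depend on $Z$. This has probability at most $L\exp(-\rho^8/32)$. Together with (6), this proves (b). There are at most $(CL\log L)^q$ candidates, so the running time is polynomial.

Under (C4), $\mathrm EX_j^2=1+\sum_w\pi_w|\Gamma_{w,j}|^2$, where $\Gamma_{w,j}$ is row $j$ of $\Gamma_w$. On a separate sample of size $C(sLR^2)^2\log(2pL)$, retain the coordinates whose empirical second moment exceeds $1+c_\pi/(2sL)$.

By Bernstein's inequality, except with probability $1/(2L)$, no null coordinate is retained and every dropped row has $|\Gamma_{w,j}|^2<1/s$. At most $sL$ coordinates remain, and each $\Gamma_w$ changes by at most $1$. The argument above applies with separation $\Omega-2$, since $(\Omega-2)L^{-\gamma-\varepsilon/2}\ge\rho^4$ and $\rho^3+1\le L^{\varepsilon/3}$. ∎

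## D. Proofs of Theorems 4.4 and 4.5

### D.1. An inverse inequality

**Lemma D.1.** *Let $\theta,\theta'\in\Theta$ have laws at total variation distance $\mathrm{TV}$. After relabeling,*
$$\max_w\big(1\wedge\|\Gamma_w-\Gamma'_w\|_F\big)\le L^C\,\mathrm{TV},\qquad\frac1K\sum_{w\in\mathcal W}\big(1\wedge\|\Gamma_w-\Gamma'_w\|_F\big)\le C\,\mathrm{TV},$$
*where $\mathcal W$ omits at most $CL^{-\delta}K$ clusters.*

*Proof.* Pair a cluster of $\theta$ with a cluster of $\theta'$ if their matrices are closer than $L^{\gamma+\varepsilon}/3$. This is a partial matching. A *group* is either a pair or an unpaired cluster. Extend the matching arbitrarily to a relabeling.

Let $\mathcal T$ be a set of groups. Call $G\in\mathcal T$ *crowded in $\mathcal T$ at $y$* if one of its curves is within $L^{\varepsilon/3}$, at $y$, of a curve from another group of $\mathcal T$. Choose one representative from each group uniformly at random. The representatives are $L^{\gamma+\varepsilon}/3$-separated, and two given curves from different groups are both chosen with probability at least $1/4$. Theorem 4.2, applied with $2L$ and $\varepsilon/2$, therefore gives
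$$\sum_{G\in\mathcal T}|\{y:G\text{ is crowded in }\mathcal T\text{ at }y\}|\le CL^{-\delta}\#\mathcal T .\tag{7}$$
We fix this $\delta$ for the rest of the proof.

Let $\phi_a$ be the density of $N(a,I_p)$. For a pair, put
$$\xi_G=\pi_w\phi_{\Gamma_wf(y)}-\pi'_w\phi_{\Gamma'_wf(y)},\qquad e_G=|\pi_w-\pi'_w|+(\pi_w\wedge\pi'_w)\big(1\wedge\|\Gamma_w-\Gamma'_w\|_F\big).$$
For an unpaired cluster, omit the missing term of $\xi_G$ and let $e_G$ be its weight. Then $2\,\mathrm{TV}=\mathrm E_Y\|\sum_G\xi_G\|_1$. Put $e_*=\max_Ge_G$. We use three observations.

(i) We have $\|\pi\phi_a-\pi'\phi_b\|_1\ge c\{|\pi-\pi'|+(\pi\wedge\pi')(1\wedge|a-b|)\}$. By Lemma E.1, $\|\xi_G\|_1\ge ce_G$ outside a set of $y$ of measure $1/4$.

(ii) If $b=a+tu$ with $|u|=1$ and $0\le t\le1$, then
$$|\phi_b(x)-\phi_a(x)|\le te^{2|\langle x-a,u\rangle|}\phi_a(x)\le Ct\{\phi_{a+2u}(x)+\phi_{a-2u}(x)\}.$$
For $t>1$, use $|\phi_b-\phi_a|\le\phi_a+\phi_b$. In either case, $|\xi_G|$ is at most $Ce_G$ times a sum of three normal densities centered within $2$ of the curves of $G$. In particular $\|\xi_G\|_1\le Ce_G$. Also $\int\phi_a\wedge\phi_b\le e^{-|a-b|^2/8}$. So if the curves of $G$ and $G'$ are more than $L^{\varepsilon/3}$ apart at $y$, then
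$$\int|\xi_G|\wedge|\xi_{G'}|\le\kappa e_*,\qquad\kappa=C\exp(-cL^{2\varepsilon/3}).$$

(iii) Pointwise,
$$\Big|\sum_G\xi_G\Big|\ge\sum_G\Big(|\xi_G|-\sum_{G'\ne G}|\xi_G|\wedge|\xi_{G'}|\Big)_+ ,$$
because only a strictly largest $|\xi_G|$ can contribute on the right.

We first bound $e_*$. Let $\mathcal T_j=\{G:e_G\ge L^{-2j}e_*\}$. Since $1\le\#\mathcal T_j\le2L$, some $j\le\lceil4/\delta\rceil$ has $\#\mathcal T_{j+1}\le L^{\delta/2}\#\mathcal T_j$. By (7), some $G\in\mathcal T_j$ is crowded in $\mathcal T_{j+1}$ on a set of measure at most $1/4$.

Groups outside $\mathcal T_{j+1}$ have $e_{G'}\le L^{-2}e_G$. On a set of $y$ of measure at least $1/2$, observations (i)–(iii) thus give
$$\Big\|\sum_{G'}\xi_{G'}\Big\|_1\ge ce_G-2L\kappa L^{2j}e_G-CL^{-1}e_G\ge\frac c2e_G .$$
Hence $e_*\le L^C\,\mathrm{TV}$.

Now apply (7) to the set of all groups. Call a group *good* if it is crowded on a set of measure at most $1/4$. All but $CL^{-\delta}K$ groups are good. Observations (i)–(iii) give
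$$2\,\mathrm{TV}\ge c\sum_{G\text{ good}}e_G-4L^2\kappa e_* .$$
The last term is at most $\mathrm{TV}$, by the bound on $e_*$. Finally, (C2) shows that the group containing cluster $w$ of $\theta$ has $e_G\ge(c_\pi/K)(1\wedge\|\Gamma_w-\Gamma'_w\|_F)$. Both claims follow. ∎

### D.2. Proof of Theorem 4.4

Choose the row supports, and discretize the nonzero coefficients and the weights. This gives a $1/n$-net of $\Theta$ in total variation, contained in $\Theta$, whose log-cardinality is at most $CKs\log(npR)$. The minimum distance estimator of Yatracos (1985) over this net has total variation error at most $Cr_n$ with probability at least $1-1/n$. Lemma D.1 gives (a) and (b).

By (b), all but $C(L^{-\delta}+r_n)K$ clusters satisfy $\|\widehat\Gamma_w-\Gamma_w\|_F\le1$. Apply Theorem 4.2 to the estimated matrices. Their gap at $(W,Y)$ is at least $L^{\varepsilon/2}$ except with probability $CL^{-\delta}$. When both properties hold, an error has probability at most $L\exp(-cL^{\varepsilon})$, as in Section C.3. This proves (c). ∎

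### D.3. Proof of Theorem 4.5

Fourier analysis of lattice mixtures was used for scalar regressions at small separation by Diakonikolas & Kane (2020). Here a determinant obstruction allows a large separation. It suffices to treat $p=2$, since further coordinates can be pure noise.

*Construction.* Let $N$ be a large integer, and put $\Omega=N^{1-3\varepsilon}$ and $m=\lceil N^\varepsilon\rceil$. Let $\psi_1$ be the convolution of $\mathbf 1_{[-0.99,0.99]}$ with $m$ uniform densities on $[-0.01/m,0.01/m]$. For a $2\times2$ matrix $a$, put $\psi(a)=\prod_{i,j}\psi_1(a_{ij})$ and $|a|_\infty=\max_{i,j}|a_{ij}|$.

Then $0\le\psi\le1$, with $\psi=1$ for $|a|_\infty\le0.98$ and $\psi=0$ for $|a|_\infty\ge1$. Its Fourier transform satisfies
$$|\widehat\psi(t)|\le16\,(Cm/|t|_\infty)^m .\tag{8}$$

Let $\mathcal Z=\mathbb Z^{2\times2}+\operatorname{diag}(1/2,0)$ and $\chi(a)=(-1)^{\operatorname{tr}a-1/2}$. For $a\in\mathcal Z$, let $\Gamma_a=\Omega[a,0]\in\mathbb R^{2\times q}$. Define two models $P_+$ and $P_-$ by giving $\Gamma_a$ a weight proportional to
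$$\mathbf 1\{0.98N<|a|_\infty\le N\}+\psi(a/N)\mathbf 1\{\chi(a)=\pm1\}.$$
Each nonzero value lies in $[1,2]$, so (C2) holds.

Since $\chi(-a)=-\chi(a)$, the two models have the same number $K\le(2N+1)^4$ of clusters and the same normalizing constant $Q\ge K$. Thus $\Omega\ge K^{1/4-\varepsilon}$ for large $N$.

An atom with $|a|_\infty\le0.98N$ belongs to exactly one of the models. In each model, the proportion of such atoms tends to $(0.98^4/2)/(1-0.98^4/2)>0.85$. This proves (a).

*Total variation.* Fix $y$ and put $v=(f_1(y),f_2(y))^T$. At frequency $\omega\in\mathbb R^2$, the two conditional characteristic functions of $X$ differ by $Q^{-1}e^{-|\omega|^2/2}S(z)$, where
$$S(z)=\sum_{a\in\mathcal Z}\chi(a)\psi(a/N)e^{2\pi i\langle a,z\rangle},\qquad z=\frac{\Omega\,\omega v^T}{2\pi}.$$
Since $\chi(a)=-ie^{2\pi i\langle a,I_2/2\rangle}$, Poisson summation gives
$$|S(z)|\le N^4\sum_{b\in\mathbb Z^{2\times2}}|\widehat\psi(Nu_b)|,\qquad u_b=b-I_2/2-z .$$

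The matrix $z$ has determinant zero. On the other hand,
$$|\det(b-I_2/2)|=\big|\det b-\tfrac12\operatorname{tr}b+\tfrac14\big|\ge\tfrac14 .$$
Therefore $1/4\le\|z\|_F\|u_b\|_F+\|u_b\|_F^2/2$, which implies $\|u_b\|_F\ge1/(4\|z\|_F+2)$.

If $|\omega|\le N^\varepsilon$, then $\|z\|_F\le CN^{1-2\varepsilon}$, so $N|u_b|_\infty\ge cN^{2\varepsilon}$ for every $b$. At most $81$ terms have $|u_b|_\infty\le1$. For the other terms, $\sum|u_b|_\infty^{-m}\le C$ once $m\ge5$. By (8),
$$|S(z)|\le CN^4\big\{(CN^{-\varepsilon})^m+(CN^{\varepsilon-1})^m\big\}\le e^{-N^\varepsilon}.$$

For $|\omega|>N^\varepsilon$, use $|S(z)|\le2Q$ and the Gaussian factor. Fourier inversion shows that the conditional densities differ by at most $Ce^{-N^\varepsilon}$ everywhere.

All centers lie within $CN^2$ of the origin. Integrate over a disk of twice that radius, and use Gaussian tails outside it. The $L^1$ distance is then at most $CN^4e^{-N^\varepsilon}\le\exp(-K^{\varepsilon/5})$. This bound is uniform in $y$, which proves (b). ∎

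## E. Ancillary Lemmas

Remez's inequality states that a nonzero polynomial $g$ of degree at most $k$ satisfies
$$|\{y\in I:|g(y)|\le t\}|\le4|I|\,(t/\|g\|_I)^{1/k}.\tag{9}$$
It extends to vector-valued $g$ by projecting onto the direction of $g$ at a maximizer of $|g|$. The following standard analogue holds for the fitting functions.

**Lemma E.1.** *Under (C1), for every nonzero $A\in\mathbb R^{p\times q}$, every interval $I\subset[0,1]$ and every $t>0$,*
$$|\{y\in I:|Af(y)|\le t\}|\le C|I|\,(t/\|Af\|_I)^{1/\nu}.$$

*Proof.* By the same projection, it suffices to treat $a^Tf$ with $|a|=1$. Write $I=[y_0,y_0+\ell]$, $G(x)=a^Tf(y_0+\ell x)$ and $\Psi=(G,G',\dots,G^{(\nu)})$.

By (C1) and compactness, $|\Psi(x)|\ge c\ell^\nu$, while $|G^{(\nu+1)}(x)|\le C\ell^{\nu+1}$. Thus $|\Psi'|\le C|\Psi|$. Grönwall's inequality shows that $|\Psi|$ is comparable to $|\Psi(0)|$ on $[0,1]$. In particular, $|\Psi(0)|\ge c\|G\|$ and $\Psi$ is $C|\Psi(0)|$-Lipschitz.

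So $[0,1]$ splits into boundedly many intervals, on each of which $|G^{(i)}|\ge c\|G\|$ for some $i\le\nu$. We may assume $t<c\|G\|$, since the claim is otherwise trivial. Intervals with $i=0$ then contribute nothing. On each of the others, the sublevel set estimate of van der Corput type (Carbery et al., 1999) bounds $|\{|G|\le t\}|$ by $C(t/\|G\|)^{1/i}\le C(t/\|G\|)^{1/\nu}$. ∎

**Lemma E.2.** *Every finite family of intervals has a subfamily with the same union in which each point is covered at most twice.*

*Proof.* Take a minimal subfamily with the same union. If three of its intervals shared a point, one of them would lie in the union of the other two. ∎
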